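# Matrix Completion at the Counting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n_1\times n_2$ matrix of rank $k$ has about $k(n_1+n_2)$ degrees of freedom. Experiments have long suggested that nonconvex methods complete a typical matrix from barely more entries than this. We give a polynomial time algorithm that does so. For every fixed $\varepsilon>0$, it recovers a matrix with Gaussian factors exactly from $(1+\varepsilon)k(n_1+n_2)$ random entries. The factors may be weighted by an unknown, moderately conditioned spectrum, and the rank may range from slightly superpolylogarithmic to nearly linear. Under small Gaussian noise, the error matches that of linear regression with the same number of parameters, including the leading constant.

The main tool replaces the fresh samples used in analyses of alternating minimization. We run the iteration on many overlapping subsamples and predict each observation from a subsample that omits it. Every step then has the independence it needs while using almost all of the data.

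## 1 Introduction

How many entries of a low-rank matrix must we see in order to compute the others? The $n_1\times n_2$ matrices of rank $k$ form a manifold of dimension $k(n_1+n_2-k)$, so fewer entries cannot determine a typical one. We call this the *counting bound*.

Guarantees for efficient algorithms have approached this bound in stages. Nuclear norm minimization came within logarithmic factors [CR09, CT10, Rec11]. The first guarantees for alternating minimization [Kes12, JNS13, Har14] lost further factors in the rank or the condition number, which later algorithms reduced [HW14, KLLST23, CLY26]. For an $n\times n$ matrix of coherence $\mu$, it is now known that $O(\mu kn\log n)$ entries suffice, both for the nuclear norm [Hri26a, Y+26] and for a nonconvex method [Hri26b]. This is optimal for the worst incoherent matrix [CT10].

Typical matrices appear to be much easier. On matrices with random factors, several nonconvex methods succeed almost down to the counting bound [TW13, BNZ21, KM21], and statistical physics predicts that this is possible [K+16]. The nuclear norm is not expected to match them. Even with Gaussian measurements, it needs three times the counting bound for a square matrix of small rank [CRPW12, ALMT14]. The question is whether any efficient algorithm provably reaches the bound. We show that one does.

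### 1.1 Our results

Let $M=U\Sigma V^\top$, where $U\in\mathbb R^{n_1\times k}$ and $V\in\mathbb R^{n_2\times k}$ have independent standard Gaussian entries. The matrix $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_k>0)$ is fixed and unknown. The algorithm knows $k$ and a bound $\kappa\ge\sigma_1/\sigma_k$. Each entry belongs to the sample $\Omega$ independently with probability $p$. The *oversampling ratio* is

$$\alpha=\frac{p\,n_1n_2}{k(n_1+n_2)}.$$

**Theorem 1.1.** *For every $\varepsilon\in(0,1/2]$ there are a constant $C_\varepsilon$ and an algorithm with the following guarantee. Suppose that $n\ge C_\varepsilon$, that $\varepsilon n\le n_1,n_2\le n$, and that*

$$\min\{k,\;n/k\}\ \ge\ \exp\!\big(C_\varepsilon\log^3(\kappa\log n)\big).\tag{1}$$

*If $\alpha\ge1+\varepsilon$, then with probability $1-O(1/n)$ the algorithm recovers $M$. That is, for every $t\ge1$ it finds, in time $(tn)^{C_\varepsilon}$, a matrix $X$ with $\|X-M\|_F\le2^{-t}\|M\|_F$.*

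For example, (1) holds for large $n$ whenever $n^{c}\le k\le n^{1-c}$ for a fixed $c>0$ and $\kappa$ is polylogarithmic. The constant $1$ in the sample size is optimal. The law of $M$ has a density on the manifold of rank $k$ matrices. So if $\alpha\le1-\varepsilon$, then with high probability a continuum of such matrices fits the sample.

**Noisy matrix completion.** Suppose that we observe entries of $A=M+\varsigma N$, where $N$ is an independent standard Gaussian matrix. The entries of $M$ have variance $\|\Sigma\|_F^2$.

**Theorem 1.2.** *In the setting of Theorem 1.1, suppose also that $\alpha\le1/\varepsilon$ and $\varsigma\le(\kappa\log n)^{-6}\|\Sigma\|_F$. In time $n^{C_\varepsilon}$ one can compute $\widehat M$ of rank at most $k$ such that, with probability $1-O(1/n)$ over $U,V,N$,*

$$\frac{\mathbb E\|\widehat M-M\|_F^2}{n_1n_2}\ \le\ (1+\varepsilon)\frac{\varsigma^2}{\alpha-1}+n^{-30}\|\Sigma\|_F^2 .$$

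*The expectation is over the sample and the algorithm's randomness.*

For comparison, $\varsigma^2/(\alpha-1)$ is the asymptotic error of ordinary least squares with a Gaussian design and $\alpha$ observations per parameter. Sharp constants for noisy completion were obtained in [CFMY19] at much larger sample sizes.

**Remark on the assumptions.** Incoherence alone cannot give Theorem 1.1, by the lower bound of [CT10]. Some lower bound on $k$ is also necessary, since for $k=o(\log n)$ and bounded $\alpha$ some rows are never observed. We do not claim that (1) is the weakest possible condition. The exponent in the running time grows as $\varepsilon\to0$, and our results do not cover the heuristics used in the experiments above.

## 2 Proof overview and techniques

**Leaving out instead of splitting.** Hardt [Har14] analyzes $h$ steps of alternating minimization by giving each step a $1/h$ fraction of the sample. We cut the sample into $B\gg h$ pieces and compute an estimate $X_S$ for every set $S$ of at least $B-h$ pieces. To form $X_S$, we compare each piece $i\in S$ with $X_{S\setminus i}$, which has never seen it. For $B=O(\log n)$ there are only polynomially many sets.

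**Local convergence.** Near $M$, one step projects the sampling noise onto the tangent space. The dimension of that space is the counting bound, so the squared error is multiplied by about $1/\alpha$. Different pieces contribute dependent noise. Lemma 3.3 controls this dependence without any assumption on how the estimates were computed.

**Least squares and the power method.** Far from $M$, we leave out blocks of rows and columns. Suppose a row has $d_1$ observations, a column has $d_2$, and we can predict an unseen entry with mean squared error $\tau$. A least squares update gives an unbiased estimate of an unseen row or column. We feed these estimates to the power method. Each singular direction is then either found or too weak to matter. In both cases it contributes at most $\tau/d_1+\tau/d_2$ to the next error. The error therefore contracts when $k/d_1+k/d_2<1$, which is again the counting bound.

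**Putting things together.** The power method gives a subspace of dimension $o(n)$ that nearly contains good features. A convex program extracts an incoherent predictor from it, using one more block. Repeating this brings us to the local regime.

### 2.1 Further discussion of related work

The view of alternating minimization as a noisy power method comes from [JNS13, Har14]. Predicting an observation from a system that omits it is the cavity method. It appears in message passing for completion [Kes12, K+16], as a proof device in leave-one-out analyses [DC20], and as a recursion over subsets for spin glasses [CT21]. Our dynamic program follows color coding [AYZ95], which Hopkins and Steurer [HS17] used to evaluate sums over self-avoiding walks. Nonbacktracking walks give detection thresholds for sparse completion [BCN23].

The scalar calculation in Section 6 reproduces the risk of optimal singular value shrinkage [GD17]. Romanov and Gavish [RG18] combined such shrinkage with approximate message passing and gave evidence that it approaches the counting bound for dense random measurements. For sampled entries and ranks satisfying (1), we know of no published guarantee of efficient exact recovery at constant oversampling.

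### 2.2 Preliminaries and notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\circ$ for the entrywise product, and $[Y]_k$ for a best rank $k$ approximation. The rows of $U$, $V$ and a matrix $F$ are $u_a$, $v_b$ and $F_b$. A *contraction* is a matrix of spectral norm at most one. Put

$$\delta=\varepsilon^2/100,\qquad\lambda=\kappa\log n,\qquad\Lambda=\log\lambda,\qquad\omega=\min\{k,n/k\}.$$

Implicit constants depend only on $\varepsilon$, and $C_\varepsilon$ is chosen last. The letter $K$ denotes a factor $e^{O(\Lambda^2)}$ that may change from line to line. A quantity is *negligible* if it is at most $e^{O(\Lambda^3)}\omega^{-c}$ for an absolute constant $c>0$. By (1), it is then smaller than all the fixed powers of $1/\lambda$ that we use.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\log^3n)}$. We take union bounds over polynomially many such events without comment. The deviation bounds (D1)–(D4) are stated in Appendix A.

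By discarding entries we may assume $\alpha\le1/\varepsilon$, so $p=\Theta(k/n)$. We also assume $1/4\le\|\Sigma\|_F\le1$. To arrange this, estimate the mean square entry from a separate $1/\log n$ fraction of the sample and rescale by a power of two. W.o.p. only two powers can occur, and the analysis applies to each.

Now $\sigma_1^2\le\kappa^2/k$, and Gaussian concentration gives w.o.p.

$$\|V\|^2\le2n,\qquad|v_b|^2\le2k,\qquad\big||\Sigma v_b|^2-\|\Sigma\|_F^2\big|\le\lambda^{-12}\quad\text{for all }b.\tag{2}$$

The same holds for $U$, and w.o.p. all entries of $A$ are at most $\log^2n$ in absolute value.

We can *split* $\Omega$ into independent samples $\Omega_1,\dots,\Omega_B\subseteq\Omega$ of rate $p/B$ (Appendix B). Given a split, put

$$v=B/p,\qquad\xi^i_e=v\,\mathbf 1[e\in\Omega_i]-1.$$

The $\xi^i_e$ are independent and centered, with variance $v-1$ and $|\xi^i_e|\le v$. The map $P_\Omega$ sets the entries outside $\Omega$ to zero, and $\Omega_S=\bigcup_{i\in S}\Omega_i$.

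## 3 Local convergence at the counting bound

This section derives both main theorems from an initialization result, which is proved in Sections 4–7.

**Definition 3.1.** A closed convex set $\mathcal K$ of matrices with entries in $[-\log^2n,\log^2n]$ *encloses* $A$ if $A\in\mathcal K$ and, for all $X\in\mathcal K$, every row and column of $X-A$ has norm at most $\lambda^{-4}\sqrt n$.

**Theorem 3.2 (Initialization).** *Under the hypotheses of Theorem 1.2, a polynomial time procedure* Initialize *outputs a set that encloses $A$ w.o.p. The set is given by explicit convex quadratic constraints.*

> **Figure 1: Refine.** Put $h=\lceil100\varepsilon^{-1}\log n\rceil$ and $B=\lceil h/\delta\rceil$. Split $\Omega$ into $B$ pieces. Process the sets $S\subseteq[B]$ with $|S|\ge B-h$ in order of size.
>
> 1. If $|S|=B-h$, put $\mathcal K_S=\text{Initialize}(\Omega_S)$ and $M_S=0$.
> 2. Otherwise put $\mathcal K_S=\mathcal K_{S\setminus\max S}$ and
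> $$M_S=\Big[\frac1{|S|}\sum_{i\in S}\big(X_{S\setminus i}+vP_{\Omega_i}(A-X_{S\setminus i})\big)\Big]_k.$$
> 3. Obtain $X_S$ by projecting $M_S$ onto $\mathcal K_S$ and then replacing the entries in $\Omega_S$ by their observed values.
>
> Output $\widehat M=M_{[B]}$.

There are at most $2^B=n^{O(1)}$ sets. Each $\Omega_S$ has oversampling ratio at least $1+\varepsilon/2$, so Theorem 3.2 applies to it with $\varepsilon/2$. Convex programs and singular value decompositions can be computed to exponentially small error in polynomial time. We ignore that error.

The first lemma is the reason that the sample can be reused.

**Lemma 3.3 (Reusing the sample).** *Let $\Pi$ be an orthogonal projection on the space of matrices, with $\Pi_{ee}\le\pi_0$ and $|\Pi_{ef}|\le\pi_1$ for $e\ne f$. For $i\in S$, let $E_i$ be a function of $(\Omega_j)_{j\in S\setminus i}$ that vanishes on $\Omega_{S\setminus i}$ and satisfies $\mathbb E\|E_i\|_F^2\le\mathcal E$. It may also depend on independent randomness. Then*

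$$\mathbb E\Big\|\Pi\Big(\frac1{|S|}\sum_{i\in S}\xi^i\circ E_i\Big)\Big\|_F^2\le\Big(\frac{\pi_0v}{|S|}+\pi_1v+\pi_0\Big)\mathcal E.$$

*Proof.* Since $\xi^i$ is independent of $E_i$, we have $\mathbb E\|\Pi(\xi^i\circ E_i)\|_F^2\le\pi_0v\mathcal E$.

For $i\ne j$, condition on everything except $\Omega_i$ and $\Omega_j$. Then $E_j$ depends only on $\Omega_i$, and $E_i$ only on $\Omega_j$. Hence

$$\mathbb E\langle\xi^i\circ E_i,\Pi(\xi^j\circ E_j)\rangle=\sum_{e,f}\Pi_{ef}\,x_{ef}\,y_{ef},\qquad x_{ef}=\mathbb E[\xi^i_eE_{j,f}],\quad y_{ef}=\mathbb E[\xi^j_fE_{i,e}].$$

Bessel's inequality gives $\sum x_{ef}^2\le v\,\mathbb E\|E_j\|_F^2$. Moreover, $E_{j,e}=0$ unless $\xi^i_e=-1$, so $x_{ee}=-\mathbb EE_{j,e}$ and $\sum x_{ee}^2\le\mathbb E\|E_j\|_F^2$. The analogous bounds hold for $y$.

Apply Cauchy–Schwarz separately to the terms with $e\ne f$ and with $e=f$, and remove the conditioning. Each cross term is at most $(\pi_1v+\pi_0)\mathcal E$. ∎

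Let $P_U,P_V$ project onto the ranges of $U,V$. The projection onto the tangent space $T$ at $M$ is $P_TZ=Z-(I-P_U)Z(I-P_V)$. Let $s_M$ be the $k$-th singular value of $M$.

**Lemma 3.4.** *If $\|Z\|\le\eta s_M$ with $\eta<1/5$, then $\|[M+Z]_k-M\|_F\le\|P_TZ\|_F/(1-5\eta)$.*

*Proof.* Put $D=[M+Z]_k-M$, so $\|D\|\le2\eta s_M$. Let $P'_U,P'_V,P'_T$ be the corresponding projections at $[M+Z]_k$. Since $(I-P'_U)M=-(I-P'_U)D$, we have

$$\|(I-P'_U)P_U\|\le2\eta,\qquad\|P_U-P'_U\|_F\le\sqrt2\,\|D\|_F/s_M,$$

and likewise for $V$. Truncation satisfies $P'_TD=P'_TZ$. Therefore $\|P'_TD\|_F\le\|P_TZ\|_F+2\sqrt2\,\eta\|D\|_F$. Finally,

$$\|D-P'_TD\|_F=\|(I-P'_U)P_UM(I-P'_V)\|_F\le2\eta\|D\|_F.$$

Add the two bounds. ∎

### 3.1 Proof of Theorem 1.2

The range of $U$ is uniformly random. Concentration of $|P_Ux|^2$ for $x=e_a$ and $x=e_a\pm e_{a'}$ shows that w.o.p. all entries of $P_U-(k/n_1)I$ are $O(\sqrt k\log^3n/n)$. The same holds for $V$. So $P_T$ satisfies the hypothesis of Lemma 3.3 with

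$$\pi_0=(1+o(1))\,p/\alpha,\qquad\pi_1v=o(1).$$

The factor in that lemma is then at most $\vartheta+o(1)$, where $\vartheta=1/((1-\delta)\alpha)\le1-\varepsilon/2$.

Also w.o.p. we have $s_M=\Omega(n/(\kappa\sqrt k))$, $\|N\|\le3\sqrt n$ and $\|N\|_F^2=(1+o(1))n_1n_2$. Fix $U,V,N$ with these properties and those of Section 2.2. By Markov's inequality we may also assume that Initialize succeeds w.o.p. conditionally on them.

In step 2 we have

$$M_S=[M+\varsigma N+Z_S]_k,\qquad Z_S=\frac1{|S|}\sum_{i\in S}\xi^i\circ(A-X_{S\setminus i}).$$

Apply (D1) to each summand, conditionally on $X_{S\setminus i}$. The enclosure bounds give w.o.p.

$$\|Z_S\|\le\big(\lambda^{-4}\sqrt{vn}+2v\log^2n\big)\log^3n=o(s_M).$$

Also $\varsigma\|N\|=o(s_M)$.

Put $\mathcal N=\varsigma^2n_1n_2$, so that $\varsigma^2\|P_TN\|_F^2\le18\varsigma^2kn=o(\mathcal N)$. Let $\mathcal E_s$ and $\mathcal D_s$ be the maxima of $\mathbb E\|A-X_S\|_F^2$ and $\mathbb E\|M-M_S\|_F^2$ over $|S|=s$. All these errors are polynomially bounded, so the exceptional events contribute at most $n^{-40}$. Lemmas 3.3 and 3.4 give

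$$\mathcal D_s\le(\vartheta+o(1))\,\mathcal E_{s-1}+o(\mathcal N)+n^{-40}.$$

Step 3 does not increase the distance to $A$ when $A\in\mathcal K_S$. Since $|\langle N,M-M_S\rangle|\le\|N\|\sqrt{2k}\,\|M-M_S\|_F$, we get

$$\mathcal E_s\le(1+o(1))(\mathcal N+\mathcal D_s)+n^{-40}.$$

Iterate $h$ times from $\mathcal D_{B-h}=O(n^2)$. This yields

$$\mathcal D_B\le(1+o(1))\frac{\vartheta}{1-\vartheta}\,\mathcal N+n^{-30}\le\frac{1+\varepsilon}{\alpha-1}\,\mathcal N+n^{-30}.\qquad∎$$

### 3.2 Proof of Theorem 1.1

Take $\varsigma=0$. By the last display, $\|\widehat M-M\|_F\le n^{-14}$ with probability $1-O(1/n)$. We claim that, also with probability $1-O(1/n)$,

$$\|P_\Omega Y\|_F\ge\tfrac12n^{-3/2}\|Y\|_F\qquad\text{for all }Y\in T.\tag{3}$$

For the analysis only, run Refine on an arbitrary fixed matrix $Y$ in place of $A$. Replace $[\cdot]_k$ by $P_T$ and omit the sets $\mathcal K_S$. Then $X_{[B]}=\mathcal LY$ for a random linear map with $\mathcal L=\mathcal LP_\Omega$.

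By Lemma 3.3 and orthogonality, the errors of this run obey $\mathcal E_s\le\|Y-P_TY\|_F^2+(1-\varepsilon/3)\mathcal E_{s-1}$. Hence

$$\mathbb E\|Y-\mathcal LY\|_F^2\le(3/\varepsilon)\|Y-P_TY\|_F^2+n^{-33}\|Y\|_F^2.$$

Sum this over orthonormal bases of the whole space and of $T$. By Markov's inequality, with probability $1-O(1/n)$ we have $\|\mathcal L\|\le n^{3/2}$, and $I-\mathcal L$ has norm at most $1/2$ on $T$. This proves (3).

Now iterate $X\leftarrow[X+P_\Omega(M-X)]_k$, starting from $\widehat M$. By (3), $\|P_T(I-P_\Omega)\|^2\le1-n^{-3}/4$. Apply Lemma 3.4 with $Z=(I-P_\Omega)(X-M)$. Each iteration multiplies $\|X-M\|_F$ by at most

$$(1+O(n^{-14}))(1-n^{-3}/4)^{1/2}\le1-n^{-3}/10.$$

So $O(tn^3)$ iterations suffice. ∎

## 4 A least squares update for an unseen row

We turn to Initialize, and $\Omega$ now denotes its input. It uses a new parameter $B=O(\Lambda^2)$, fixed in Section 7. By (1), $B\le\log n$.

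Split $\Omega$ into $B$ pieces. Also partition the rows into $B$ nearly equal *blocks*, and do the same for the columns. A *window* $w=(R,C)$ consists of a union of row blocks and a union of column blocks. Its *depth* is the number of missing blocks. We use only depths up to $\delta B/2$, so $|R|\ge(1-\delta)n_1$ and $|C|\ge(1-\delta)n_2$.

The *data* of $w$ are the factors $U_R,V_C$, together with the noise and sampling variables in $R\times C$. Given these data, the rows outside $R$, restricted to $C$, are independent and identically distributed. Each is Gaussian with covariance

$$\Gamma=V_C\Sigma^2V_C^\top+\varsigma^2I.$$

When we condition on the data, we assume (2) for $U_R$ and $V_C$. Thus $\Gamma_{bb}\le2$ and $\|\Gamma\|=O(\kappa^2n/k)$. Put

$$q=(1-\delta)p,\qquad d_1=(1-\delta)qn_2,\qquad d_2=(1-\delta)qn_1.$$

The assumption $\alpha\ge1+\varepsilon$ gives

$$k/d_1+k/d_2\le1-\varepsilon/2.\tag{4}$$

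**Definition 4.1.** For a symmetric $H\in\mathbb R^{C\times C}$, let

$$\operatorname{bias}(H)=\frac{\operatorname{tr}\big((I-H)\Gamma(I-H)\big)}{|C|},\qquad\operatorname{load}(H)=\frac{|C|}{d_1}\max_b|H_b|^2.$$

We call $H$ a *hat matrix* if

$$0\preceq H\preceq I,\qquad H_{bb}\le\frac{2k}{|C|},\qquad\operatorname{load}(H)\le1-\frac\varepsilon4,\qquad\sum_{b,b'}H_{bb'}^4\le\frac{k^3}{n^2\sqrt\omega}.$$

It has *risk at most $\tau$* if $\operatorname{bias}(H)+\tau\operatorname{load}(H)\le\tau$. Hat matrices on $R$ are defined by transposition, with $d_2$ in place of $d_1$.

The model case is the projection onto $k$ incoherent features. The load is then about $k/d_1$, and $\operatorname{bias}/(1-\operatorname{load})$ is the usual prediction error of least squares.

Fix the data of $w$ and a hat matrix $H$ on $C$ with risk at most $\tau\in[\lambda^{-10},2]$. Let $a\notin R$, let $m=(A_{ab})_{b\in C}$, and put $\Xi_i=\operatorname{diag}(\xi^i_{ab})_{b\in C}$. Choose $L=O(\Lambda)$ with $2(1-\varepsilon/4)^{L-1}\le\delta\lambda^{-10}$. We will have $L\le\delta B$.

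> **Figure 2: Row update.** Put $x_S=0$ for all $S\subseteq[B]$ with $|S|=B-L$. For larger $S$, put
> $$x_S=\frac1{|S|}\sum_{i\in S}\Big(Hx_{S\setminus i}+(I+\Xi_i)(m-Hx_{S\setminus i})\Big).$$
> Output $x=x_{[B]}$.

Only observed entries of $m$ are used. Unrolling the recursion gives

$$x-m=\sum_{t=1}^L(-1)^{t-1}\operatorname*{avg}_{i_1,\dots,i_t\text{ distinct}}\Xi_{i_1}H\,\Xi_{i_2}\cdots H\,\Xi_{i_t}\,\rho_t,\tag{5}$$

where $\rho_t=(I-H)m$ for $t<L$ and $\rho_L=m$. In particular, $\mathbb E[x\mid u_a,m]=m$.

We need to know how $x$ acts on a matrix $F$ with rows indexed by $C$. Define its *size* and its *overlap* by

$$\mu(F)=\max\Big\{\frac{\|F\|^2}n,\ \max_b\frac{|F_b|^2}k\Big\},\qquad\operatorname{ov}(F)=\frac{V_C^\top F}{|C|}.$$

For $i=1,2$, put $\nu_i=(1+\delta)\tau/d_i$ and $D_i=\Sigma/\sqrt{\nu_i}$. Note that $\|D_i\|\le\lambda^{O(1)}$.

**Lemma 4.2 (Row update).** *There are weights $0\le g_b\le K/n$ with $\sum_bg_b\le1$ such that the following holds. Fix $F$ with at most $n$ columns and $\mu(F)\le\mu$. Put*

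$$f=\frac{F^\top x}{\sqrt{\nu_1}\,|C|},\qquad\bar f=\frac{F^\top m}{\sqrt{\nu_1}\,|C|},\qquad\mathrm{err}=K\omega^{-1/8}\mu k.$$

(a) *$\mathbb E\,u_af^\top=D_1\operatorname{ov}(F)$.*

(b) *$\mathbb E|f-\bar f|^2\le\sum_bg_b|F_b|^2+\mathrm{err}$, and $\mathbb E|f|^2\le\|D_1\operatorname{ov}(F)\|_F^2+\sum_bg_b|F_b|^2+\mathrm{err}\le K\mu k$.*

(c) *$f=\Phi\chi$, where $\chi$ is standard Gaussian, $\Phi$ is independent of $\chi$, and $\|\Phi\|^2\le K\mu$ w.o.p.*

(d) *W.o.p., $|f|^2$ and $|f-\bar f|^2$ are within $\mathrm{err}$ of their means.*

*Proof.* Part (a) follows from $\mathbb E[x\mid u_a]=V_C\Sigma u_a$.

**(b)** Put $G=FF^\top$ and $Q_t=\mathbb E\rho_t\rho_t^\top$. Since $Q_t\preceq2\Gamma+2H\Gamma H$, each $Q=Q_t$ satisfies

$$\max_bQ_{bb}=O(\kappa^2),\qquad\|Q\|=O(\kappa^2n/k).\tag{6}$$

Two products in (5) are uncorrelated unless they use the same set of pieces. In that case their orders differ by a permutation $\pi$ of $[t]$, and each piece must occur at the same column in both. Thus

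$$\mathbb E|F^\top(x-m)|^2=\sum_{t=1}^L\frac{(v-1)^t}{B(B-1)\cdots(B-t+1)}\sum_\pi\mathcal T_\pi,$$

$$\mathcal T_\pi=\sum_{b_1,\dots,b_t}G_{b_1b_{\pi(1)}}\Big(\prod_{s<t}H_{b_sb_{s+1}}H_{b_{\pi(s)}b_{\pi(s+1)}}\Big)(Q_t)_{b_tb_{\pi(t)}}.$$

The coefficient is at most $q^{-t}$. Put $P=(H\circ H)/q$. This symmetric nonnegative matrix has row sums at most $\operatorname{load}(H)$, because $q|C|\ge d_1$.

*Identity permutations.* These contribute at most $q^{-1}\sum_b\tilde g_bG_{bb}$, where $\tilde g=\sum_tP^{t-1}\operatorname{diag}(Q_t)$ and $\operatorname{diag}(Q_t)$ is read as a vector. We have $\max_b\tilde g_b=O(\kappa^2)$ and

$$\frac1{|C|}\sum_b\tilde g_b\le\frac{\operatorname{bias}(H)}{1-\operatorname{load}(H)}+2\operatorname{load}(H)^{L-1}\le(1+\delta)\tau.$$

So $g=\tilde g/(q\nu_1|C|^2)$ has the stated properties.

*Other permutations.* We bound $q^{-t}|\mathcal T_\pi|$. If $\pi(t)=t$, sum over $b_t$. This reduces $t$ by one and replaces $Q$ by $H\operatorname{diag}(Q)H/q$. The largest diagonal entry does not increase, and the new norm is at most $\max_bQ_{bb}/q$. Hence (6) persists with uniform constants.

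We may therefore assume $j=\pi(t)<t$. Use $|G_{bb'}|\le\mu k$ and apply Cauchy–Schwarz to the two products of entries of $H$:

$$q^{-t}|\mathcal T_\pi|\le\frac{\mu k}q\sqrt n\,\Big(\sum_{b,b'}(P^{t-j})_{bb'}Q_{bb'}^2\Big)^{1/2}\le\frac{\mu k}q\sqrt n\,\big(\|P\|_F\|Q\circ Q\|_F\big)^{1/2}.$$

The fourth-power condition on $H$ gives $\|P\|_F^2=O(k/\sqrt\omega)$. By (6),

$$\|Q\circ Q\|_F^2\le\max_bQ_{bb}^2\cdot\|Q\|\operatorname{tr}Q=O(\kappa^8n^2/k).$$

So $q^{-t}|\mathcal T_\pi|=O(\kappa^2\omega^{-1/8}\mu kn/q)$. There are at most $L\cdot L!\le K$ such terms. Dividing by $\nu_1|C|^2\ge\tau|C|/q$ proves the first bound.

For the second, $\bar f$ and $f-\bar f$ are uncorrelated, and

$$\mathbb E|\bar f|^2=\|D_1\operatorname{ov}(F)\|_F^2+\frac{\varsigma^2\|F\|_F^2}{\nu_1|C|^2}.$$

The last term is at most $K\mu k^2/n$. Finally, $\|\operatorname{ov}(F)\|_F^2=O(\mu k)$.

**(c)** Write $m=\Gamma^{1/2}\chi$. Then (5) defines $\Phi$ as a function of the sampling variables. Put $\bar\Xi=\sum_i|\Xi_i|$. For any fixed $F'$, (D1) gives $\|F'^\top\bar\Xi F'\|\le\lambda^{O(1)}n\,\mu(F')$ w.o.p. Consequently,

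$$\|F'^\top\Xi_iF''\|\le\lambda^{O(1)}n\sqrt{\mu(F')\mu(F'')}$$

for fixed $F',F''$ and all $i$.

The matrix $H^{1/2}$ has size $O(1/n)$. By (6), $\Gamma^{1/2}$ and $(I-H)\Gamma^{1/2}$ have size $O(\kappa^2/k)$. Factor each $H$ in (5) as $H^{1/2}H^{1/2}$ and multiply the bounds. This gives

$$\|\Phi\|^2\le\lambda^{O(L)}\frac{\mu n^2/k}{\nu_1|C|^2}\le K\mu.$$

**(d)** Let $\theta=K\mu$ be the bound in (c), and let $\varphi=\sum_j\min\{s_j^2,\theta\}$, where the $s_j$ are the singular values of $\Phi$. Then $\varphi=\|\Phi\|_F^2$ w.o.p.

Changing one sampling variable changes each product in (5) by a matrix of rank at most one. There are at most $LB^L\le K$ products. By interlacing, $\varphi$ changes by at most $K\theta$. The sampling indicators have total mean $p|C|=O(k)$. So (D3) shows that w.o.p.

$$\big|\|\Phi\|_F^2-\mathbb E|f|^2\big|\le K\mu\sqrt k.$$

By (D2), $|f|^2$ is w.o.p. within $K\mu\sqrt k$ of $\|\Phi\|_F^2$. The same argument applies to $f-\bar f$. ∎

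## 5 The power method on unseen rows

Suppose that every window of depth at most $s$ has hat matrices on its rows and on its columns. Suppose that they depend only on its data and w.o.p. have risk at most $\tau$. Let $\ell=O(\Lambda)$ be an even integer, fixed in Section 6. Write $w-a$ for the window $w$ without the block containing row $a$.

> **Figure 3: Power method.** Define $\Theta^w_t$ for $t\le\ell$ and windows $w=(R,C)$ of depth at most $s-t$.
>
> 1. $\Theta_0^w$ has rows $\sqrt k\,e_b\in\mathbb R^{n_2}$, for $b\in C$.
> 2. For odd $t$, the rows of $\Theta_t^w$ are indexed by $R$. Row $a$ is $(\Theta_{t-1}^{w-a})^\top x/(\sqrt{\nu_1}\,|C|)$, where $x$ is the update of row $a$ using the hat matrix of $w-a$.
> 3. For even $t>0$, exchange rows and columns and use $\nu_2$.

For the analysis, put $W_t^w=\Theta_t^wV/\sqrt k$. It obeys the same recursion, starting from $W_0^w=V_C$. So both $\Theta_t^w$ and $W_t^w$ depend only on the data of $w$. For odd $t$, overlaps are taken with $U_R$.

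Let $\Delta_t$ be the product of the first $t$ terms of $D_1,D_2,D_1,\dots$, with $\Delta_0=I$. Put $\Psi_t=\sum_{j=0}^t\Delta_j^2$. The next lemma says that the signal grows like $\Delta_t$, while the rows of $\Theta_t$ essentially do not grow.

**Lemma 5.1.** *There are $K_t=e^{O((t+1)\Lambda^2)}$ such that, with $\zeta_t=K_t\omega^{-1/8}$, the following hold w.o.p. in every window where the matrices are defined. Here $w_b$ denotes a row of $W_t$.*

1. *$\mu(\Theta_t)\le K_t$ and $\mu(W_t)\le K_t$.*
2. *$\|\operatorname{ov}(\Theta_t)\|_F\le\zeta_t\sqrt k$ and $\|\operatorname{ov}(W_t)-\Delta_t\|_F\le\zeta_t\sqrt k$.*
3. *Every row of $\Theta_t$ has squared norm at most $(1+\zeta_t)k$.*
4. *Simultaneously for all $k\times k$ contractions $J$,*
$$\operatorname*{avg}_b\big(|Jw_b|^2-\operatorname{tr}(J\Psi_tJ^\top)\big)_+\le\zeta_tk.$$
5. *$\sum_{b,b'}\langle w_b,w_{b'}\rangle^4\le K_t^4\,n^2k^3/\omega$.*

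*Proof.* We pass from an even $t$ to $t+1$. The other case is symmetric. Each bound will lose a factor $K$, uniformly in $t\le\ell$, which gives the stated $K_t$. Note that $\|\Delta_t\|\le K$ and $\zeta_t\le1$ throughout.

Fix a row block of $w$ and condition on the data of the window without it. The block has at least $n/K$ rows. The new rows $f_a$ of either matrix are independent copies of the vector $f$ in Lemma 4.2, with $F=\Theta_t$ or $F=W_t$. We bound each block and then combine the $B$ blocks by the triangle inequality. No independence between blocks is needed.

*Item 1.* By Lemma 4.2, $|f_a|^2\le KK_tk$ w.o.p. and $\|\mathbb Eff^\top\|\le KK_t$. Apply (D1) to $\sum_af_af_a^\top$.

*Item 2.* Regard $u_af_a^\top$ as a vector. Its norm is at most $KK_tk$. By (D1) and Lemma 4.2(a), its average over the block is within $KK_tk/\sqrt n\le K\zeta_t\sqrt k$ of $D_1\operatorname{ov}(F)$. Now use the induction hypothesis.

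*Item 3.* For $F=\Theta_t$, items 2 and 3 and Lemma 4.2(b) give $\mathbb E|f|^2\le(1+K\zeta_t)k$. Apply Lemma 4.2(d).

*Item 4.* Apply Lemma 4.2 to $F=W_tJ^\top$. Since $\sum_bg_b\le1$ and $g_b\le K/n$, the induction hypothesis gives

$$\sum_bg_b|Jw_b|^2\le\operatorname{tr}(J\Psi_tJ^\top)+K\zeta_tk.$$

By item 2, $\|D_1\operatorname{ov}(F)\|_F^2\le\operatorname{tr}(J\Delta_{t+1}^2J^\top)+K\zeta_tk$. So a new row $f$ of $W_{t+1}$ satisfies, for every contraction $J$,

$$\mathbb E|Jf|^2\le\operatorname{tr}(J\Psi_{t+1}J^\top)+K\zeta_tk,\qquad\mathbb E\big||Jf|^2-\mathbb E|Jf|^2\big|\le K\zeta_tk.$$

Apply (D4) to $\psi_a=f_af_a^\top-\mathbb Eff^\top$. We have $\|\psi_a\|_F\le KK_tk$ and $\|J^\top J\|_F\le\sqrt k$. Hence, simultaneously for all $J$,

$$\operatorname*{avg}_a|\langle J^\top J,\psi_a\rangle|\le K\zeta_tk+KK_tk\sqrt{k/n}\le K\zeta_tk.$$

*Item 5.* For distinct $a,a'$ in the block, Lemma 4.2(c) gives $|\langle f_a,f_{a'}\rangle|\le KK_t\sqrt k$ w.o.p. Therefore

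$$\Big|\sum_af_a^{\otimes4}\Big|^2=\sum_{a,a'}\langle f_a,f_{a'}\rangle^4\le KK_t^4(nk^4+n^2k^2)\le KK_t^4n^2k^3/\omega.$$

Add these tensors over the blocks.

For $t=0$, the claims about $\Theta_0$ follow from its definition and $\|\operatorname{ov}(\Theta_0)\|_F^2=O(k^2/n)$. The claims about $W_0$ follow from the same concentration arguments with $f=v_b$, using (D2) in place of Lemma 4.2(d). ∎

## 6 Incoherence via convex programming

We now turn $\Theta_\ell$ into a better hat matrix. Let $\gamma=\lambda^{-c_0}$ for a large absolute constant $c_0$. Let $\ell$ be the least even integer with $2^{-\ell}\le\gamma^3$.

> **Figure 4: Hat matrix update**, for a window $w=(R,C)$ of depth at most $s-\ell-1$.
>
> 1. Remove the first row block $R_0$ from $w$. Let $\Theta=\Theta_\ell$ for the remaining window.
> 2. Let $\Pi$ project onto the left singular vectors of $\Theta$ with squared singular value at least $k/\gamma$.
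> 3. For each row $m$ in $R_0$, put $y_i=\Pi(I+\Xi_i)m$ for $i=1,2$. Average $y_1y_2^\top$ over $R_0$, symmetrize, and take the positive semidefinite part $\widehat\Gamma$.
> 4. Among the hat matrices on $C$ with $\operatorname{tr}((I-\Pi)H)\le\gamma k$, output one that minimizes
> $$\langle\widehat\Gamma,H^2-2H\rangle/|C|+\tau\operatorname{load}(H).$$

The program is convex, and $H=0$ is feasible. Its output depends only on the data of $w$.

**Lemma 6.1.** *W.o.p., for every feasible $H$, the objective is within $\lambda^{-11}$ of*

$$\operatorname{bias}(H)+\tau\operatorname{load}(H)-\operatorname{tr}\Gamma/|C|.$$

*Proof.* In this proof $c$ denotes absolute constants that do not depend on $c_0$. By Lemma 5.1, $\|\Theta\|_F^2\le2kn$, so $\operatorname{tr}\Pi\le2\gamma n$. Condition on the data of the remaining window.

Apply (D1) to $\sum_b\xi^i_{ab}m_b\Pi e_b$. Since $|m_b|\le\log^2n$, $v=O(n\log n/k)$ and $\gamma\ge1/\omega$, we get $|y_i|^2\le\lambda^c\gamma n^2/k$ w.o.p. Also,

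$$\|\mathbb Ey_iy_i^\top\|\le\|\Gamma\|+2v\le\lambda^cn/k,\qquad\mathbb Ey_1y_2^\top=\Pi\Gamma\Pi.$$

Apply (D1) again, now to the $\Omega(n/\log n)$ rows of $R_0$. Taking the positive semidefinite part at most doubles the error, so

$$\|\widehat\Gamma-\Pi\Gamma\Pi\|\le\lambda^c\sqrt\gamma\,n/k.$$

For feasible $H$, put $H'=2H-H^2$. Then $0\preceq H'\preceq2H$. Hence $\operatorname{tr}H'\le4k$ and $\operatorname{tr}((I-\Pi)H')\le2\gamma k$. By Cauchy–Schwarz,

$$|\langle\widehat\Gamma-\Gamma,H'\rangle|\le4k\|\widehat\Gamma-\Pi\Gamma\Pi\|+2\|\Gamma\|\sqrt{8\gamma}\,k\le\lambda^c\sqrt\gamma\,n.$$

Since $|C|\operatorname{bias}(H)=\operatorname{tr}\Gamma-\langle\Gamma,H'\rangle$, a large enough $c_0$ proves the lemma. ∎

**Lemma 6.2.** *W.o.p. some feasible $H^*$ satisfies*

$$\operatorname{bias}(H^*)+\tau\operatorname{load}(H^*)\le k(\nu_1+\nu_2)+\lambda^{-11}.$$

*Proof.* We treat each singular direction separately and then build $H^*$ from $W_\ell$.

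**One direction.** Call $j$ *strong* if $\sigma_j^2\ge\nu_1+\nu_2$. Let $E$ be diagonal, with $E_{jj}=(\Psi_\ell)_{jj}^{-1/2}$ for strong $j$ and $E_{jj}=0$ otherwise. A strong $j$ has $\sigma_j^4\ge4\nu_1\nu_2$, so $\|E\|^2\le2^{-\ell}\le\gamma^3$.

Put $o_j=(\Delta_\ell E)_{jj}^2$. We claim that there are $\beta_j\in[0,1]$ with

$$\sigma_j^2\big(1-2\beta_jo_j+\beta_j^2o_j\big)+\nu_1\beta_j^2\le\nu_1+\nu_2.\tag{7}$$

If $j$ is not strong, take $\beta_j=0$. Otherwise put $z=\sigma_j^2$. Summing the geometric series in $\Psi_\ell$ backwards from its last term gives

$$\frac1{o_j}\le\Big(1+\frac{\nu_2}z\Big)\sum_{i\ge0}\Big(\frac{\nu_1\nu_2}{z^2}\Big)^i=\frac{z(z+\nu_2)}{z^2-\nu_1\nu_2}.$$

Take $\beta_j=(z^2-\nu_1\nu_2)/(z(z+\nu_1))$. The left side of (7) decreases with $o_j$, so it is at most

$$z-\frac{(z^2-\nu_1\nu_2)^2}{z(z+\nu_1)(z+\nu_2)}.$$

This is at most $\nu_1+\nu_2$. Indeed, with $x=\nu_1+\nu_2$ and $y=\nu_1\nu_2$,

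$$(z^2-y)^2-(z-x)\,z\,(z^2+xz+y)=(x^2-3y)z^2+xyz+y^2\ge0.$$

Write $\beta=\operatorname{diag}(\beta_j)$.

**Construction.** Put $W=W_\ell E$ and $\zeta=\zeta_\ell$. Since $E\Psi_\ell E\preceq I$, item 4 of Lemma 5.1 gives

$$\operatorname*{avg}_b\big(|JW_b|^2-\|J\|_F^2\big)_+\le\zeta k\qquad\text{for all contractions }J.\tag{8}$$

Let $J$ project onto the eigenvectors of $W^\top W/|C|$ with eigenvalue above one. Then (8) shows that the total excess of these eigenvalues over one is at most $\zeta k$.

Cap the singular values of $W$ at $\sqrt{|C|}$. This multiplies $W$ on the right by a contraction, so it preserves (8). It changes $W$ by at most $\zeta k|C|$ in squared Frobenius norm.

Next, set to zero every row with $|W_b|^2>2k$ or $|\beta W_b|^2>\|\beta\|_F^2+\sqrt\zeta\,k$. By (8) these form at most a $2\sqrt\zeta$ fraction, and each has squared norm at most $K_\ell k$. Call the result $\widetilde W$. Then $\widetilde W^\top\widetilde W\preceq|C|\,I$, and $\|\widetilde W-W_\ell E\|_F^2/(kn)$ is negligible. Define

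$$H^*=\widetilde W\beta\,\widetilde W^\top/|C|.$$

**Feasibility.** By construction $0\preceq H^*\preceq I$ and $H^*_{bb}\le2k/|C|$. Also $|H^*_b|^2\le|\beta\widetilde W_b|^2/|C|$, so by (4),

$$\operatorname{load}(H^*)\le\big(\|\beta\|_F^2+\sqrt\zeta\,k\big)/d_1\le1-\varepsilon/4.\tag{9}$$

The quantity $\sum_{b,b'}\langle w_b,w_{b'}\rangle^4=|\sum_bw_b^{\otimes4}|^2$ does not increase when we delete rows or apply a common contraction to them. So item 5 of Lemma 5.1 and (1) give the fourth-power condition. Finally,

$$\|(I-\Pi)W_\ell E\|_F^2\le\|(I-\Pi)\Theta\|^2\,\|V_CE\|_F^2/k\le2\gamma^2kn.$$

Hence $\operatorname{tr}((I-\Pi)H^*)\le\|(I-\Pi)\widetilde W\|_F^2/|C|\le\gamma k$.

**Value.** Put $Y=\operatorname{ov}(\widetilde W)$. Then $\|Y\|=O(1)$, and $\|Y-\Delta_\ell E\|_F/\sqrt k$ is negligible by item 2 of Lemma 5.1. Since $H^*V_C=\widetilde W\beta Y^\top$,

$$\operatorname{bias}(H^*)\le\frac{\|V_C\Sigma\|_F^2}{|C|}-2\operatorname{tr}(\Sigma Y\beta Y^\top\Sigma)+\|\beta Y^\top\Sigma\|_F^2+\varsigma^2.$$

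As $\|\Sigma\|^2\le\kappa^2/k$, replacing $Y$ by $\Delta_\ell E$ causes a negligible error. By (2) and $\varsigma\le\lambda^{-6}$,

$$\operatorname{bias}(H^*)\le\sum_j\sigma_j^2\big(1-2\beta_jo_j+\beta_j^2o_j\big)+O(\lambda^{-12}).$$

By (9), $\tau\operatorname{load}(H^*)$ is at most $\nu_1\sum_j\beta_j^2$ plus a negligible term. Sum (7) over $j$. ∎

**Corollary 6.3.** *W.o.p. the output of Figure 4 has risk at most $(1-\varepsilon/4)\tau$.*

*Proof.* By (4), $k(\nu_1+\nu_2)\le(1-\varepsilon/3)\tau$. Since $\tau\ge\lambda^{-10}$, the two lemmas show that the output satisfies

$$\operatorname{bias}(H)+\tau\operatorname{load}(H)\le(1-\varepsilon/3)\tau+3\lambda^{-11}\le(1-\varepsilon/4)\tau.$$

Replacing $\tau$ on the left by $(1-\varepsilon/4)\tau$ preserves the inequality. ∎

## 7 Finding a good starting region

Let $r=O(\Lambda)$ be the least integer with $2(1-\varepsilon/4)^r\le\lambda^{-9}$. Put

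$$s_0=r(\ell+1)+1,\qquad B=\lceil2(s_0+L)/\delta\rceil=O(\Lambda^2).$$

> **Figure 5: Initialize.**
>
> 1. Put $s=s_0$ and $\tau=2$. Give every window of depth at most $s$ the hat matrix $0$ on both sides.
> 2. Repeat $r$ times. Run Figures 3 and 4, and their transposes, to get new hat matrices for all windows of depth at most $s-\ell-1$. Then put $s\leftarrow s-\ell-1$ and $\tau\leftarrow(1-\varepsilon/4)\tau$.
> 3. For each row $a$, let $H$ be the hat matrix on the columns of the window that omits only the block of $a$. Estimate the row by $Hx$, with $x$ from Figure 2. Estimate the columns in the same way.
> 4. Output the set of matrices with entries in $[-\log^2n,\log^2n]$ whose rows and columns are all within $\lambda^{-4}\sqrt n/2$ of their estimates. If this set is empty, output $\{0\}$.

*Proof of Theorem 3.2.* There are at most $4^B$ windows, and each row update uses at most $2^B$ sets. Since $B\le\log n$, the running time is polynomial.

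The zero matrix has risk at most $2$, and $\tau\ge\lambda^{-10}$ throughout. By Corollary 6.3 and induction, w.o.p. the hat matrices in step 3 have risk at most $\tau\le\lambda^{-9}$.

Consider a row $m$ of $A$. Apply Lemma 4.2 to $F=\sqrt{|C|}\,H$, which has size $O(1)$ and satisfies $|F_b|^2\le d_1$. W.o.p.,

$$|H(x-m)|^2=\nu_1|C|\,|f-\bar f|^2\le2\tau n.$$

By (D2), w.o.p.,

$$|(I-H)m|^2\le|C|\operatorname{bias}(H)+\sqrt{\|\Gamma\|\operatorname{tr}\Gamma}\,\log^3n\le2\tau n.$$

So $|Hx-m|\le3\sqrt{\tau n}\le\lambda^{-4}\sqrt n/2$. The same holds for the columns. The output therefore contains $A$, and it encloses $A$ by the triangle inequality. ∎

## A Large deviation bounds

Each of the following standard bounds holds w.o.p.

**(D1) Matrix Bernstein** [Tro12]. Let $Z_i$ be independent matrices, or column vectors, of dimensions $n^{O(1)}$, with $\|Z_i\|\le b$. Suppose that $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $s^2$. Then

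$$\Big\|\sum(Z_i-\mathbb EZ_i)\Big\|\le(s+b)\log^3n.$$

If the $Z_i$ are positive semidefinite, this gives $\|\sum Z_i\|=O(\|\sum\mathbb EZ_i\|+b)\log^3n$.

**(D2) Gaussian quadratic forms** [BLM13]. For a fixed matrix $\Phi$ and a standard Gaussian vector $\chi$,

$$\big||\Phi\chi|^2-\|\Phi\|_F^2\big|\le\|\Phi\|\,\|\Phi\|_F\log^3n.$$

**(D3) Bounded differences.** Let $\varphi$ be a function of independent Bernoulli variables whose means sum to $s$. Suppose that changing one variable changes $\varphi$ by at most $b$. Then $|\varphi-\mathbb E\varphi|\le b(\sqrt s+1)\log^3n$. This is Freedman's inequality [Fre75] for the Doob martingale, whose conditional variances sum to at most $b^2s$.

**(D4) Uniform deviations.** Let $\psi_1,\dots,\psi_s$ be independent copies of a random vector $\psi$ with $|\psi|\le b$. Then, simultaneously for all $|\phi|\le1$,

$$\operatorname*{avg}_i|\langle\phi,\psi_i\rangle|\le\mathbb E|\langle\phi,\psi\rangle|+\frac{b\log^3n}{\sqrt s}.$$

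Symmetrization and contraction bound the expected supremum of the deviation by $O(b/\sqrt s)$. McDiarmid's inequality gives the tail [BLM13].

We also apply these bounds to variables that are bounded only w.o.p., by truncating them. In each application, the fixed moments of these variables are at most $n^{O(L)}=e^{O(\log^2n)}$. Truncation therefore changes their expectations by $e^{-\Omega(\log^3n)}$.

## B Splitting the sample

The following procedure is as in [Har14]. The union of $B$ independent samples of rate $p/B$ has rate $p'=1-(1-p/B)^B\le p$. Keep each entry of $\Omega$ with probability $p'/p$. For each kept entry, draw $B$ independent Bernoulli$(p/B)$ variables, conditioned on not all being zero, and place the entry in the corresponding pieces. The resulting pieces are independent samples of rate $p/B$.
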